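# Anytime computation for approach-evasion differential games: convergence rates under unbounded delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the solution of approach-evasion differential games by asynchronous value iteration on random samples. The dynamics are bounded and Lipschitz, the goal and constraint sets are compact, and the value may be discontinuous. The convergence theorem for the iGame algorithm of Mueller, Zhu, Karaman and Frazzoli requires bounded update delays and gives no explicit rate. For a modification of that algorithm, we enclose the estimates on every bounded horizon between the values of two games with slightly enlarged goal and constraint sets. With $n$ samples in dimension $N$ and delays $O(n^{1-1/N})$, the enlargement and the additive error are $O(n^{-1/(2N)})$ up to logarithms. For $N\ge2$, even the exact fixed points of the original operator can require an enlargement of order $n^{-1/(3N)}$. With a self-tuned time step, the estimates converge as soon as every sample is updated infinitely often. Their limit is the value of the game when the minimizing player has convex velocity sets.

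## I. Introduction

A controller that is computed while its plant is running must be usable whenever the computation is interrupted, and should improve when more time is granted. A useful theory of such *anytime* algorithms says how good the current answer is, and how little work per iteration is enough to keep improving it.

We study these questions for approach-evasion games [1]. One player, the angel, tries to reach a goal quickly without violating a state constraint. The other player, the demon, tries to prevent this. Barriers and constraints make the value discontinuous, and the standard numerical treatment is the multi-grid viability scheme of [2].

Motivated by sampling-based motion planning [3], Mueller, Zhu, Karaman and Frazzoli [4] replaced the grids by a growing random sample. Their iGame algorithm adds one point per iteration and updates a subset of the values. Their main theorem asserts convergence if every sample is updated once in every $D+1$ iterations, for a constant $D$. Thus $n$ iterations take order $n^2$ updates, and the error after them is not quantified.

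*Contributions.* We analyze a modification of iGame, called aGame, with two update rules. The *point rule* uses the max-min operator of [4]. The *mixed rule* also allows averages of nearby samples. We assume bounded Lipschitz dynamics and compact sets, but no controllability or continuity of the value. Accuracy is measured on bounded horizons, by how much the goal and constraint sets must be enlarged. Logarithmic factors are omitted in the following list.

1. We give an explicit two-sided error bound for arbitrary update schedules on sufficiently dense samples. It yields accuracy $n^{-1/(2N)}$ for the mixed rule with delays $O(n^{1-1/N})$, and $n^{-1/(3N)}$ for the point rule with delays $O(n^{1-2/(3N)})$ (Theorem III.1).
2. With a self-tuned time step, no delay bound is needed for convergence. It suffices that each sample be updated infinitely often (Theorem IV.1).
3. With exactly one update per iteration and sublinear memory, the accuracy is $n^{-1/(2N+2)}$ (Theorem IV.2).
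4. For the time steps used in item 1, any larger delay exponent can destroy convergence. For $N\ge2$, the fixed points of the operator in [4] cannot in general improve on the exponent $1/(3N)$ (Section V).

The estimates converge to the limit of the enlarged games. This limit is the value of the original game when the angel's velocity sets are convex. Section III-C explains why such a qualification is needed.

*Literature review.* The closest later result that we know of is for iPolicy [5]. It treats one player with convex velocity sets and bounds the staleness of each sample by a constant. It also requires enough inner iterations to obtain a fixed contraction factor over boundedly many outer ones. Convergence is stated outside a set of small measure, without a rate. Incremental sampling for controlled diffusions is studied in [6].

For synchronous schemes, convergence to discontinuous game values is proved in [2], [7]. Error estimates are available for games with continuous values [8], for one player [9], [10], and for eikonal equations on random graphs [11]. Level-set methods [12], [13] replace the minimum time by a continuous function of time and state, to which square-root estimates of Crandall–Lions type [14] apply. Our exponent $1/(2N)$ equals this classical lattice exponent. What is new is that it is attained for the discontinuous value itself, by an incremental iteration with unbounded delays.

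Several ingredients are borrowed. Comparing two motions along the line that joins them is extremal aiming [1], which has also been used with random guides [15]. Matching the mean of a random transition to the dynamics comes from Markov chain approximation [16]. Counting rounds of updates is standard in asynchronous dynamic programming [17]. The example in Section V-B uses the game of Kohn and Serfaty [18].

## II. Problem formulation

We first describe the game, then fix notation, and finally introduce the enlarged games in which errors are measured.

### A. Problem formulation

The state $x(t)\in\mathbb R^N$ obeys
$$\dot x(t)=f(x(t),u(t),w(t)),$$
where the angel's control $u(t)\in U$ and the demon's control $w(t)\in W$ are measurable. The goal set is $G$ and the constraint set is $Q$.

**Assumption II.1.**

- (A1) The sets $U$, $W$ and $G\subseteq Q$ are nonempty compact subsets of Euclidean spaces.
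- (A2) The function $f$ is continuous on $\mathbb R^N\times U\times W$, satisfies $|f|\le M$, and is $\ell$-Lipschitz in $x$. We take $\ell\ge1$.

The payoff is the first time $t$ at which $x(t)\in G$ and $x([0,t])\subseteq Q$. It is $+\infty$ if there is no such time. A strategy of the angel is a nonanticipating map $\gamma$ from controls $w(\cdot)$ to controls $u(\cdot)$: inputs that agree almost everywhere on $[0,t]$ have outputs that agree almost everywhere on $[0,t]$.

The minimum time $T^*(\xi)$ is the infimum over $\gamma$ of the supremum over $w(\cdot)$ of the payoff from $x(0)=\xi$. The optimal value function is $v^*=\Psi\circ T^*$, where $\Psi(t)=1-e^{-t}$.

### B. Notations and primitive procedures

Let $\mathcal B(x,r)$ be the closed ball, and let $A^r=A+\mathcal B(0,r)$. Fix a closed cube $\mathcal X\supseteq Q^1$. The procedure $\mathtt{Sample}(\mathcal X)$ returns an independent uniform point of $\mathcal X$. Put
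$$R=2M+3,\qquad \Gamma=12\operatorname{diam}\mathcal X,\qquad H(x,p)=\max_{w\in W}\min_{u\in U}p\cdot f(x,u,w).$$
For $|p|=1$, the function $H(\cdot,p)$ is $\ell$-Lipschitz. We write $a\wedge b=\min\{a,b\}$. The truncation of a value $a$ at the horizon $\tau$ is $[a]_\tau=a\wedge\Psi(\tau)$.

### C. Preliminary on enlarged games

For $r\ge0$, let $T^r$ and $v^r=\Psi\circ T^r$ belong to the game with goal $G^r$ and constraint $Q^r$. They are nonincreasing in $r$. Define
$$\bar v=\lim_{r\downarrow0}v^r\le v^*.$$
The following facts are familiar from viability theory [2]. The Appendix gives a proof in the present setting.

**Lemma II.1.** Suppose that Assumption II.1 holds.

- (Q1) If $\xi_j\to\xi$ and $r_j\to0$, then $\liminf_j v^{r_j}(\xi_j)\ge\bar v(\xi)$.
- (Q2) If $f(x,U,w)$ is convex for all $x$ and $w$, then $\bar v=v^*$.

## III. The aGame Algorithm

This section states the algorithm and the main theorem, and compares them with [4].

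### A. Algorithm statement

The parameter of the algorithm is a nonincreasing sequence of time steps $h_n\in(0,h_*]$. It determines a margin and a dilation size,
$$\epsilon_n=R\sqrt{h_n}\,\log(1/h_n),\qquad \alpha_n=15\,\ell h_n\epsilon_n. \tag{1}$$
The constant $h_*\le e^{-2}$ is chosen so that $R\sqrt{h_*}\log(1/h_*)\le1/(6\ell)$. Then $\epsilon_n$ is nonincreasing, and
$$Rh_n\le R\sqrt{h_n}\le\epsilon_n\le\tfrac16,\qquad h_n^{3/2}\le\alpha_n/3\le h_n. \tag{2}$$

Choose finite sets $U_n\subseteq U$ and $W_n\subseteq W$ such that $H_n(x,p)=\max_{W_n}\min_{U_n}p\cdot f$ satisfies
$$|H_n(x,p)-H(x,p)|\le\epsilon_n\qquad(x\in\mathcal X,\ |p|=1). \tag{3}$$
Any sufficiently fine nets will do, by uniform continuity.

After iteration $n-1$, the algorithm holds a finite set $S_{n-1}\subset\mathcal X$ and values $v_{n-1}:S_{n-1}\to[0,1]$. For the **mixed rule**, let $\mathcal P_n(x,z)$ be the set of probability distributions on
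$$S_{n-1}\cap\mathcal B(x,(M+3)h_n)$$
whose mean lies in $\mathcal B(z,\alpha_n)$. For the **point rule**, admit only the Dirac masses among them. Define
$$\theta_n(x)=\max_{w\in W_n}\ \min_{u\in U_n}\ \min_{\mu\in\mathcal P_n(x,\,x+h_nf(x,u,w))}\ \mathbb E_{y\sim\mu}\,v_{n-1}(y), \tag{4}$$
where an empty minimum equals $1$. Under the point rule, the innermost minimum runs over the samples in $\mathcal B(x+h_nf,\alpha_n)$, as in [4]. Under the mixed rule it is a convex program.

> **Algorithm 1 (aGame).** Start with any finite $S_0\subset\mathcal X$ and any $v_0:S_0\to[0,1]$. For $n=1,2,\dots$:
>
> 1. Set $y_n\leftarrow\mathtt{Sample}(\mathcal X)$.
> 2. Choose sets with $y_n\in K_n\subseteq S_n\subseteq S_{n-1}\cup\{y_n\}$.
> 3. For $x\in K_n$, set
> $$v_n(x)=\begin{cases}0,&x\in G^{5\epsilon_n},\\ 1,&x\notin Q^{5\epsilon_n},\\ 1-e^{-h_n}+e^{-h_n}\theta_n(x),&\text{otherwise.}\end{cases}$$
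> 4. Leave the values on $S_n\setminus K_n$ unchanged.

The choices in step 2 form the *schedule*. They may depend on the samples and on the values. They may also discard samples, an option used in Section IV-B.

### B. Performance analysis

Let $d_n=\max_{z\in\mathcal X}\operatorname{dist}(z,S_n)$ be the dispersion. Put $\nu=1$ for the mixed rule and $\nu=3/2$ for the point rule. The sample is dense enough at iteration $n$ if
$$d_{n-1}\le h_n^{\nu}. \tag{5}$$

An interval of iterations $(i,j]$ is a *round* if $S_j\subseteq\bigcup_{i<n\le j}K_n$. Since new samples are updated at once, every interval containing a round is a round. Define
$$\Sigma(m,n)=\max\sum_{j=1}^{J}h_{n_j},$$
where the maximum is over all $J\ge0$ and $m\le n_0<\dots<n_J\le n$ such that each $(n_{j-1},n_j]$ is a round. This quantity is the amount of game time that the updates between $m$ and $n$ are sure to propagate. The error at a state $\xi\in\mathcal X$ is
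$$e_n(\xi)=\max\{|v_n(x)-\bar v(\xi)|:\ x\in S_n\cap\mathcal B(\xi,\epsilon_n)\}.$$

**Theorem III.1.** Suppose that Assumption II.1 holds. Run aGame with either rule and any initial values.

**(P1) Error bound.** Let $1\le m\le n$, and suppose that (5) holds at iterations $m+1,\dots,n$. Let $0\le\tau\le\Sigma(m,n)$ and $r=9e^{18\ell\tau}\epsilon_m$. Then, for all $x\in S_n$ and $\xi\in\mathcal B(x,\epsilon_n)$,
$$[v^{r}(\xi)]_\tau-h_m\ \le\ [v_n(x)]_\tau\ \le\ [v^{\epsilon_n}(\xi)]_\tau+h_m. \tag{6}$$

**(P2) Convergence.** Suppose that $h_n\to0$, that (5) holds for all large $n$, and that $\Sigma(0,n)\to\infty$. Then $e_n(\xi)\to0$ for every $\xi\in\mathcal X$. The convergence is uniform on every compact $Z\subseteq\mathcal X$ for which $\bar v|_Z$ is continuous.

**(P3) Rate.** Suppose that no sample is discarded, and that $(n,n+\lceil Dn^\beta\rceil]$ is a round for all large $n$, where $D>0$ and $0\le\beta<1$. For large $n$, let
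$$h_n=\Gamma\Big(\frac{\log n}{n}\Big)^{a},\qquad 0<a\le\min\Big\{\frac1{\nu N},\,1-\beta\Big\},$$
so that $\epsilon_n\asymp n^{-a/2}(\log n)^{1+a/2}$. Then the following hold with probability one.

- The hypotheses of (P2) are satisfied.
- For each $\tau\ge0$ and all large $n$, all $x\in S_n$ and $\xi\in\mathcal B(x,\epsilon_n)$ satisfy
$$[v^{C\epsilon_n}(\xi)]_\tau-2h_n\le[v_n(x)]_\tau\le[v^{\epsilon_n}(\xi)]_\tau+2h_n,\qquad C=13e^{18\ell\tau}. \tag{7}$$
- If $\bar v(\xi)<1$ and $\bar v(\xi)-v^r(\xi)=O(r)$ as $r\downarrow0$, then $e_n(\xi)=O(\epsilon_n)$.

### C. Discussion

The delay assumption of [4] corresponds to $\beta=0$. By (P3), the best exponent $a=1/(\nu N)$ remains available for all $\beta\le1-1/(\nu N)$. Under the mixed rule, for example, it suffices to update about $n^{1/N}$ of the stalest samples at iteration $n$.

Property (P1) of [4] compares the iterates with discrete fixed points, in terms of a sequence whose decay is not estimated. The bound (6) compares them directly with continuous games, and $r$, $h_m$ and $\Sigma(m,n)$ can be computed during the run.

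Both sides of (7) involve enlargements of order $\epsilon_n$. The pointwise error is therefore governed, from above and below, by the sensitivity of the game to enlargement. The linear sensitivity assumed at the end of (P3) is typical in the following sense. For each $\xi$, the monotone function $s\mapsto v^s(\xi)$ is differentiable almost everywhere. Hence the game with sets $G^s,Q^s$ has linear sensitivity at $\xi$ for almost every $s>0$.

Apart from the parameters and the mixed rule, our formulation differs from [4] in the following ways.

- Boundary values are imposed at every update. As printed, iGame freezes the samples near the goal at their initial values, which need not be zero.
- A new sample is updated at once, and samples outside $K_n$ are untouched. In iGame the latter are replaced by a neighborhood minimum at every iteration.
- The goal is closed, and the convexity in (Q2) concerns the angel's control, whereas [4] assumes convexity in the demon's control. Some condition is needed to identify $\bar v$ with $v^*$. Take $\dot x=(1,u)$ with $u\in\{-1,1\}$, let $Q$ be a horizontal segment, and let $G$ be its right end. On $Q\setminus G$ we have $v^*=1$ but $\bar v<1$.
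- Uniform convergence is asserted only where the limit is continuous. If $f=0$, then $v^*=1$ off $G$, while any scheme that assigns zero near the goal has error $1$ at samples just outside $G$.

## IV. Two variants: self-tuned steps and single updates

Theorem III.1 leaves much freedom in the schedule. We use it first to remove delay bounds, and then to remove repeated updates.

### A. Self-tuned steps

Put $n_0=0$, and let $n_j$ be the first iteration after $n_{j-1}$ for which $(n_{j-1},n_j]$ is a round. Let $J_n$ be the number of $j\ge1$ with $n_j<n$. This number is known when iteration $n$ starts. Set
$$h_n=h_*\wedge\max\Big\{\Gamma\Big(\frac{\log(n+2)}{n}\Big)^{1/(\nu N)},\ \frac1{J_n+1}\Big\}. \tag{8}$$

**Theorem IV.1.** Suppose that Assumption II.1 holds, that no sample is discarded, and that every sample belongs to infinitely many $K_n$. With the steps (8) and either rule, the conclusions of (P2) hold with probability one.

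*Proof.* Each $S_{n_{j-1}}$ is finite, and later samples are updated when they are drawn. Hence every $n_j$ is finite, $J_n\to\infty$ and $h_n\downarrow0$. By (11) in the Appendix, (5) almost surely holds for all large $n$. Finally, $h_{n_j}\ge h_*\wedge(1/j)$, so $\Sigma(0,n)\to\infty$. ∎

For instance, it is enough to update the new sample and one independently and uniformly chosen old sample at each iteration.

### B. Single updates

Let $K_n=\{y_n\}$, and let $S_n$ consist of the latest $L_n=\lceil n^{N/(N+1)}\rceil$ samples. Thus each value is computed once, never revised, and eventually discarded. Use the mixed rule, with
$$h_n=\Gamma(\log n)^{1/N}n^{-1/(N+1)}\quad\text{for large }n.$$

**Theorem IV.2.** Suppose that Assumption II.1 holds. For this variant, the three conclusions of (P3) hold with probability one, with
$$\epsilon_n\asymp n^{-1/(2N+2)}(\log n)^{1+1/(2N)}.$$
Iteration $n$ evaluates (4) at most once, on an expected number $O(\log n)$ of neighbors.

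*Proof.* For $n\ge2$, the set $S_{n-1}$ consists of $L_{n-1}\ge n^{N/(N+1)}/2$ independent uniform points. Lemma VII.3 and the Borel–Cantelli lemma give (5) for all large $n$.

Every interval of length $L_n$ ending by iteration $n$ is a round. With $m=\lceil n/2\rceil$, we therefore have
$$\Sigma(m,n)\ge\Big(\frac n{2L_n}-2\Big)h_n\asymp(\log n)^{1/N}\to\infty.$$
Also $h_m\le2h_n$ for large $n$. These are the only facts used in the proof of (P3). The expected number of neighbors is $O(L_nh_n^N)=O(\log n)$. ∎

The passage from $N$ to $N+1$ arises because information moves only from older to newer samples. The same effect appears in the analysis of RRT$^*$ in [19].

## V. Examples

Two games show the limits of the preceding results. The proofs are in the Appendix.

### A. A game without motion

**Proposition V.1.** Let $f=0$, $v_0=0$ and $x\in S_0\cap(Q\setminus G)$, and suppose that no sample is discarded. Under either rule,
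$$v_n(x)\to\bar v(x)\quad\text{only if}\quad\sum_{n:\,x\in K_n}h_n=\infty.$$
In particular, suppose that $h_n\asymp(\log n/n)^a$, where $a>1-\beta$ and $0\le\beta<1$. Then convergence fails for some schedule in which $(n,n+\lceil n^\beta\rceil]$ is a round for every $n\ge1$.

Thus the restriction $a\le1-\beta$ in (P3) is exact, and the requirement of infinitely many updates in Theorem IV.1 cannot be dropped.

### B. A goal with holes

Let $N\ge2$ and $f(x,u,w)=uw$, with $u\in[-1,1]$ and $w$ in the unit sphere. For $j\ge0$, let $O_j$ be the open ball of radius $2^{-j}$ about $c_j=(3\cdot2^{-j},0,\dots,0)$. These balls are disjoint. Put
$$Q=[-6,6]^N,\qquad G=Q\setminus\bigcup_jO_j.$$

**Proposition V.2.** Let $S\subset Q$ have $n$ points and dispersion $d\le1/8$ in $Q$. Let $0<h\le1$ and $\alpha\ge2d$. Suppose that $T:S\to[0,\infty]$ vanishes on $S\cap G^{h+d}$, and that at the other samples
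$$T(x)\le h+\max_{w}\min_{u}\min_{y\in S\cap\mathcal B(x+huw,\alpha)}T(y). \tag{9}$$
Then there is a sample $x$ such that
$$T(x)\le C_N,\qquad T^r(x)=\infty\ \text{ for all }r<\tfrac14n^{-1/(3N)},$$
where $C_N$ depends only on $N$.

With the full control sets and zero boundary values, the fixed points of [4] satisfy these hypotheses after applying $\Psi^{-1}$. No placement of the samples and no choice of $h$ and $\alpha\ge2d$ gives them a better exponent than $1/(3N)$. The point rule attains this exponent in (P3), and the mixed rule exceeds it.

## VI. Conclusions

Incremental sampling for approach-evasion games needs neither bounded delays nor a continuous value. With averages of nearby samples, it attains the classical square-root accuracy in the dispersion, up to logarithms, under polynomially growing delays. The constants in our bounds grow exponentially with the horizon, and each update still searches the finite control sets. We do not claim that the exponent $1/(2N)$ is optimal among all algorithms.

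## VII. Appendix

Here we prove Lemma II.1, Theorem III.1 and the two propositions.

### A. Preliminary results

The first lemma describes one step of the continuous game in a given direction.

**Lemma VII.1.** Let $r\ge0$, $h>0$ and $|p|=1$.

(T1) If $\operatorname{dist}(\xi,G)>r+Mh$ and $T^r(\xi)<t<\infty$, there is $\xi'\in\mathcal B(\xi,Mh)$ with
$$T^r(\xi')<t-h,\qquad p\cdot(\xi'-\xi)\ge hH(\xi,p)-\ell Mh^2.$$

(T2) If $\operatorname{dist}(\xi,Q)\le r-Mh$, then $T^r(\xi)\le h+\sup_{\xi'}T^r(\xi')$, where $\xi'$ ranges over the points of $\mathcal B(\xi,Mh)$ with
$$p\cdot(\xi'-\xi)\le hH(\xi,p)+\ell Mh^2.$$

*Proof.* During $[0,h]$, every trajectory from $\xi$ stays in $\mathcal B(\xi,Mh)$. Replacing $x(s)$ by $\xi$ in $f$ therefore changes its displacement by at most $\ell Mh^2$.

(T1) Take a strategy whose worst payoff is less than $t$, and let $\bar w$ attain the maximum in $H(\xi,p)$. All demon controls equal to $\bar w$ on $[0,h]$ produce the same trajectory on that interval. Its endpoint $\xi'$ satisfies the second inequality, because $p\cdot f(\xi,u,\bar w)\ge H(\xi,p)$ for all $u$. The trajectory has not met $G^r$, so the continuation of the strategy shows that $T^r(\xi')<t-h$.

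(T2) Let $\sigma:W\to U$ be a Borel selection of minimizers of $p\cdot f(\xi,\cdot,w)$. On $[0,h]$ the angel plays $u(s)=\sigma(w(s))$. The trajectory stays in $Q^r$ and ends at a point $\xi'$ of the stated kind. The angel then switches to a nearly optimal strategy for $\xi'$. The combined strategy is nonanticipating. ∎

The second lemma controls the spreading caused by averaging.

**Lemma VII.2.** Let $\epsilon\ge R\sqrt h$, $0\le\kappa\le1/(R\sqrt h)$ and $\psi(z)=\sqrt{\epsilon^2+|z|^2}$. Write $z=|z|p$ with $|p|=1$. If a random vector $\Delta$ satisfies $|\Delta|\le Rh$ and $p\cdot\mathbb E\Delta\le b$, where $b\ge0$, then
$$\mathbb E\,e^{\kappa\psi(z+\Delta)}\le e^{h}\,e^{\kappa(\psi(z)+b)}. \tag{10}$$

*Proof.* The Hessian of $\psi$ is at most $\epsilon^{-1}I$. Hence
$$\psi(z+\Delta)\le\psi(z)+Y+\frac{R^2h^2}{2\epsilon},\qquad Y=\frac{|z|}{\psi(z)}\,p\cdot\Delta.$$
Here $|Y|\le Rh$ and $\mathbb EY\le b$. Hoeffding's lemma [20] states that $\mathbb Ee^{\kappa Y}\le e^{\kappa\mathbb EY+\kappa^2c^2/2}$ whenever $|Y|\le c$. Both $\kappa^2R^2h^2/2$ and $\kappa R^2h^2/(2\epsilon)$ are at most $h/2$, which gives (10). ∎

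### B. Preliminary results for Theorem III.1

#### 1) Sample densities

**Lemma VII.3.** Let $n\ge2$ and $1\le L\le n$. With probability at least $1-n^{-2}$, the dispersion of $L$ independent uniform points in $\mathcal X$ is at most $(\Gamma/2)(\log n/L)^{1/N}$.

*Proof.* Put $q=\lfloor(L/(3\log n))^{1/N}\rfloor$. If $q=0$, the bound exceeds $\operatorname{diam}\mathcal X$. Otherwise, divide $\mathcal X$ into $q^N$ equal cubes. Some cube is empty with probability at most $q^Ne^{-L/q^N}\le n^{-2}$. If none is empty, the dispersion is at most
$$\frac{\operatorname{diam}\mathcal X}{q}\le2\operatorname{diam}\mathcal X\,\Big(\frac{3\log n}{L}\Big)^{1/N}.\qquad∎$$

If no sample is discarded, take $L=n-1\ge n/2$. By the Borel–Cantelli lemma, almost surely
$$d_{n-1}\le\Gamma(\log n/n)^{1/N}\quad\text{for all large }n. \tag{11}$$

#### 2) One discrete step

**Lemma VII.4.** Suppose that (5) holds at iteration $i$. Let $x\in Q^{5\epsilon_i}$ and $|p|=1$. There are distributions $\mu^+,\mu^-$ on $S_{i-1}\cap\mathcal B(x,(M+3)h_i)$ such that
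$$\mathbb E_{\mu^+}v_{i-1}\ge\theta_i(x),\qquad p\cdot\mathbb E_{\mu^+}(y-x)\le h_iH(x,p)-4\ell h_i\epsilon_i, \tag{12}$$
$$\mathbb E_{\mu^-}v_{i-1}\le\theta_i(x),\qquad p\cdot\mathbb E_{\mu^-}(y-x)\ge h_iH(x,p)-16\ell h_i\epsilon_i. \tag{13}$$

*Proof.* Write $h=h_i$, $d=d_{i-1}$ and $\eta=\alpha_i/3=5\ell h\epsilon_i$. By (2), the ball $\mathcal B(x,(M+3)h)$ lies in $\mathcal X$.

We claim that for every $z\in\mathcal B(x,Mh)$, some $\mu\in\mathcal P_i(x,z)$ has
$$p\cdot\mathbb E_\mu(y-z)\le-\eta.$$

For the point rule, $d\le\eta$. Take the Dirac mass at a sample in $\mathcal B(z-2\eta p,\eta)$.

For the mixed rule, $d\le h$. Put $z'=z-\eta p$. For every unit vector $q$, the ball $\mathcal B(z'+dq,d)$ contains a sample $y$. This sample satisfies $q\cdot(y-z')\ge0$ and $|y-z'|\le2d$. By the separation theorem, $z'$ is a convex combination of the samples in $\mathcal B(z',2d)$. These samples are within $Mh+\eta+2d\le(M+3)h$ of $x$. The claim follows, and in particular no minimum in (4) is empty.

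For (12), take $w$ attaining the maximum in (4), and $u\in U_i$ minimizing $p\cdot f(x,u,w)$. Then $p\cdot f(x,u,w)\le H_i(x,p)$. Let $\mu^+$ be given by the claim at $z=x+hf(x,u,w)$. It is feasible for this $w$, so $\mathbb E_{\mu^+}v_{i-1}\ge\theta_i(x)$. The second inequality follows from (3) and $\ell\ge1$.

For (13), take $w$ attaining $H_i(x,p)$, and let $(u,\mu^-)$ attain the minima in (4) for this $w$. Then $\mathbb E_{\mu^-}v_{i-1}\le\theta_i(x)$ and $p\cdot\mathbb E_{\mu^-}(y-x)\ge hH_i(x,p)-\alpha_i$. Apply (3) again. ∎

#### 3) Propagation of the bounds

Fix $m\ge1$ and $\tau\ge0$. Put
$$k=\log(1/h_m),\qquad\lambda=18\ell,\qquad r=9e^{\lambda\tau}\epsilon_m,\qquad\psi_i(z)=\sqrt{\epsilon_i^2+|z|^2}.$$
For $i\ge m$ and real $\sigma\le\tau$, define the penalties
$$\Phi_i(z)=\exp\Big(k\,\frac{\psi_i(z)}{\epsilon_i}-3k\Big),\qquad 
\Theta_\sigma(z)=\exp\Big(k\,e^{\lambda(\sigma-\tau)}\frac{\psi_m(z)}{\epsilon_m}-3k\Big).$$

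Say that the value $v_i(x)$ *has depth* $s\ge0$ if the following hold for every $\xi\in\mathbb R^N$.

- (U) If $T^{\epsilon_i}(\xi)<s$, then $v_i(x)\le v^{\epsilon_i}(\xi)+\Phi_i(x-\xi)$.
- (L) For every real $\sigma\le s\wedge\tau$, we have $\Psi(T^r(\xi)\wedge\sigma)\le v_i(x)+\Theta_\sigma(\xi-x)$.

Every value in $[0,1]$ has depth $0$, and depth $s$ implies every smaller depth. Both $T^{\epsilon_i}$ and $\Phi_i$ are nondecreasing in $i$. Therefore a value keeps its depth for as long as it is left unchanged. This is why delays do no harm.

**Lemma VII.5.** Let $i>m$, and suppose that (5) holds at iteration $i$. If all values of $v_{i-1}$ have depth $s$, then $v_i(x)$ has depth $s+h_i$ for every $x\in K_i$.

*Proof.* Write $h=h_i$, $\epsilon=\epsilon_i$ and $\theta=\theta_i(x)$. We use $Mh\le\epsilon$ and the identity $\Psi(h+t)=\Psi(h)+e^{-h}\Psi(t)$.

*Property (U).* Let $T^\epsilon(\xi)<t<s+h$, and write $z=x-\xi=|z|p$ with $|p|=1$. If $|z|\ge3\epsilon$, then $\Phi_i(z)\ge1$. If $x\in G^{5\epsilon}$, then $v_i(x)=0$. In both cases there is nothing to prove.

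In the remaining case, $\operatorname{dist}(\xi,G)>2\epsilon\ge\epsilon+Mh$. Also $\xi\in Q^\epsilon$, since $T^\epsilon(\xi)$ is finite. Thus $x\in Q^{4\epsilon}$ and $v_i(x)=\Psi(h)+e^{-h}\theta$.

Take $\xi'$ from (T1) for the enlargement $\epsilon$, so that $T^\epsilon(\xi')<t-h<s$. Let $y$ have the distribution $\mu^+$ of (12), and put
$$\Delta=(y-x)-(\xi'-\xi).$$
Then $y-\xi'=z+\Delta$ and $|\Delta|\le Rh$. Moreover,
$$p\cdot\mathbb E\Delta\le\ell h|z|+\ell Mh^2-4\ell h\epsilon\le0.$$
Since $k\le\log(1/h)$, Lemma VII.2 applies with $\kappa=k/\epsilon$ and $b=0$. It gives $\mathbb E\Phi_i(y-\xi')\le e^h\Phi_i(z)$.

By the monotonicity noted above, the values $v_{i-1}(y)$ satisfy (U) with $\epsilon_i$ and $\Phi_i$. Applying this at $\xi'$ yields
$$\theta\le\mathbb E\,v_{i-1}(y)\le\Psi(t-h)+e^h\Phi_i(z).$$
Hence $v_i(x)\le\Psi(t)+\Phi_i(z)$. Now let $t\downarrow T^\epsilon(\xi)$.

*Property (L).* Let $\sigma\le(s+h)\wedge\tau$, and this time write $z=\xi-x=|z|p$. The inequality is immediate if $\sigma\le0$, if $v_i(x)=1$, or if $\Theta_\sigma(z)\ge1$. We may therefore assume that
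$$\sigma>0,\qquad x\in Q^{5\epsilon},\qquad |z|<3e^{\lambda\tau}\epsilon_m.$$
It follows that $|z|+5\epsilon+Mh\le r$. If $x\in G^{5\epsilon}$, then $T^r(\xi)=0$ and we are done. Otherwise $v_i(x)=\Psi(h)+e^{-h}\theta$, and (T2) gives
$$\Psi(T^r(\xi)\wedge\sigma)\le\Psi(h)+e^{-h}\sup_{\xi'}\Psi\big(T^r(\xi')\wedge(\sigma-h)\big). \tag{14}$$

Fix a point $\xi'$ in this supremum. Let $y$ have the distribution $\mu^-$ of (13), and put
$$\Delta=(\xi'-\xi)-(y-x).$$
Then $\xi'-y=z+\Delta$ and $|\Delta|\le Rh$. Moreover,
$$p\cdot\mathbb E\Delta\le\ell h\,(|z|+17\epsilon)\le\lambda h\,\psi_m(z).$$
Apply Lemma VII.2 to $\psi_m$, with $b=\lambda h\psi_m(z)$ and
$$\kappa=\frac{k\,e^{\lambda(\sigma-h-\tau)}}{\epsilon_m}\le\frac1{R\sqrt{h_m}}\le\frac1{R\sqrt h}.$$
Since $1+\lambda h\le e^{\lambda h}$, we obtain $\mathbb E\Theta_{\sigma-h}(\xi'-y)\le e^h\Theta_\sigma(z)$.

We have $\sigma-h\le s\wedge\tau$. Averaging (L) for the values $v_{i-1}(y)$ therefore gives
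$$\Psi\big(T^r(\xi')\wedge(\sigma-h)\big)\le\theta+e^h\Theta_\sigma(z).$$
Substitution into (14) proves (L). ∎

### C. Proof for Lemma II.1

(Q1) Suppose that $T^{r_j}(\xi_j)<t<\infty$ along a subsequence. Use a corresponding strategy from $\xi$ in place of $\xi_j$. By Gronwall's inequality, it wins by time $t$ in the game enlarged by $r_j+e^{\ell t}|\xi_j-\xi|$. This enlargement tends to zero, so $\bar v(\xi)\le\Psi(t)$.

(Q2) It suffices to treat $\bar v(\xi)=\Psi(t_0)$ with $t_0<\infty$. Choose strategies $\gamma_j$ that win the game enlarged by $1/j$ by time $t_0+1/j$. Fix a free ultrafilter on $\mathbb N$.

For each $w(\cdot)$, let $x[w]$ be the limit along this ultrafilter of the trajectories generated by $\gamma_j$ and $w$. The limit is taken in the compact metrizable space of $M$-Lipschitz paths from $\xi$, with locally uniform convergence. If $w=w'$ almost everywhere on $[0,t]$, then $x[w]=x[w']$ on $[0,t]$.

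The path $x=x[w]$ is also a subsequential limit. Since $G$ and $Q$ are closed, it reaches $G$ by time $t_0$ and stays in $Q$ until then. For all $p$ and $s<t$, passage to the limit gives
$$p\cdot(x(t)-x(s))\le\int_s^t\max_{u\in U}p\cdot f(x(s'),u,w(s'))\,ds'.$$
Differentiate this for a countable dense set of $p$. By convexity, $\dot x(t)\in f(x(t),U,w(t))$ almost everywhere.

Let $u(t)$ be the lexicographically least $u\in U$ with $f(x(t),u,w(t))=\dot x(t)$. This control is measurable and depends on $w$ in a nonanticipating way. Hence $T^*(\xi)\le t_0$. ∎

### D. Proof for Theorem III.1

*(P1).* All values have depth $0$ at iteration $m$. Suppose that all values have depth $s$ at some iteration $i\ge m$. By Lemma VII.5 and induction, this remains true up to iteration $n$.

If $(i,j]$ is a round with $j\le n$, every value held at iteration $j$ was last written at some $i'\in(i,j]$. It therefore has depth $s+h_{i'}\ge s+h_j$. Apply this successively to the rounds that define $\Sigma(m,n)$. All values of $v_n$ then have depth $\Sigma(m,n)$, and hence depth $\tau$.

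For $|x-\xi|\le\epsilon_n$, both $\Phi_n(x-\xi)$ and $\Theta_\tau(\xi-x)$ are at most $e^{(\sqrt2-3)k}\le h_m$. Property (L) with $\sigma=\tau$ gives the left inequality in (6). Property (U) gives the right inequality when $T^{\epsilon_n}(\xi)<\tau$. Otherwise that inequality is trivial.

*(P2).* For large $n$ we have $d_n\le h_{n+1}\le\epsilon_n$, so the set defining $e_n(\xi)$ is nonempty. Fix $\tau$ and a large $m$. In any chain of consecutive rounds, at most $m$ start before iteration $m$. Thus
$$\Sigma(m,n)\ge\Sigma(0,n)-mh_*\to\infty.$$
Truncation lowers a value by at most $e^{-\tau}$, and $v^{\epsilon_n}\le\bar v$. For all large $n$ and all $\xi\in\mathcal X$, (6) therefore yields
$$e_n(\xi)\le\bar v(\xi)-v^r(\xi)+h_m+e^{-\tau},\qquad r=9e^{18\ell\tau}\epsilon_m.$$
Let $n$, then $m$, and then $\tau$ tend to infinity.

For the uniform statement, it suffices to show that $v^r\to\bar v$ uniformly on $Z$. Otherwise there are $c>0$, $r_j\to0$ and $\xi_j\to\xi$ in $Z$ with $v^{r_j}(\xi_j)\le\bar v(\xi_j)-c$. This contradicts (Q1) and the continuity of $\bar v|_Z$.

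*(P3).* Since $a\nu\le1/N$ and $\Gamma\ge1$, (11) implies (5) for all large $n$. Take $m=\lceil n/2\rceil$. For large $n$, each subinterval of $(m,n]$ of length $\lceil Dn^\beta\rceil$ is a round. Hence
$$\Sigma(m,n)\ge\Big(\frac{n}{2\lceil Dn^\beta\rceil}-2\Big)h_n\asymp n^{1-\beta-a}(\log n)^a\to\infty.$$
So (P2) applies, and (P1) applies to any fixed $\tau$ once $n$ is large. We have $h_m\le2h_n$, and thus $\epsilon_m\le\sqrt2\,\epsilon_n$. Since $9\sqrt2<13$, (6) implies (7).

If $\bar v(\xi)<1$, choose $\tau$ with $\Psi(\tau)>\bar v(\xi)$. For large $n$, the right side of (7) is below $\Psi(\tau)$, so none of the truncations is active. Consequently,
$$e_n(\xi)\le\bar v(\xi)-v^{C\epsilon_n}(\xi)+2h_n,$$
which proves the last assertion. ∎

### E. Proof for Proposition V.1

Since $f=0$ and $x\notin G$, we have $\bar v(x)=1$. The Dirac mass at $x$ is always feasible in (4), so $\theta_n(x)\le v_{n-1}(x)$. As $x\in Q$, every update at $x$ satisfies
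$$1-v_n(x)\ge e^{-h_n}(1-v_{n-1}(x)).$$
Therefore $1-v_n(x)\ge\exp(-\sum_{i:\,x\in K_i}h_i)$, which proves the first assertion.

For the second, put $n_1=1$ and $n_{j+1}=n_j+\lceil n_j^\beta\rceil$. Let $K_n=S_n$ at these iterations, and $K_n=\{y_n\}$ at all others. Every interval $(n,n+\lceil n^\beta\rceil]$ contains some $n_j$, so it is a round. The block $[2^i,2^{i+1})$ contains at most $2^{i(1-\beta)}+1$ of the $n_j$. Since $a>1-\beta$, it follows that $\sum_jh_{n_j}<\infty$. ∎

### F. Proof for Proposition V.2

We first show that $T^r(x)=\infty$ whenever $\operatorname{dist}(x,G)>r$. Divide time into consecutive intervals of lengths $c/i$, $i\ge1$. Against a given strategy, the demon uses on each interval a constant $w$ orthogonal to the displacement from $x$ at the start of that interval. Nonanticipation makes this control well defined. By Pythagoras' theorem,
$$|x(t)-x|^2\le c^2\sum_i i^{-2}\quad\text{for all }t.$$
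For small $c$, the trajectory never reaches $G^r$.

Choose $j$ with $d^{1/3}/2<2^{-j}\le d^{1/3}$, and a sample $x$ within $d$ of $c_j$. The balls of radius $d$ about the samples cover $Q$, so $n(2d)^N\ge12^N$. Together with $d\le1/8$, this gives
$$\operatorname{dist}(x,G)\ge\tfrac12d^{1/3}-d\ge\tfrac14d^{1/3}\ge\tfrac14n^{-1/(3N)}.$$
It remains to bound $T(x)$. Note that $\partial O_j\subset G$.

*Case 1: $h\ge d^{2/3}$.* Start with $\xi_0=c_j$ and $x_0=x$. Suppose that $\xi_i\in O_j$, $|x_i-\xi_i|\le d$ and $x_i\notin G^{h+d}$. Let $w_i$ attain the maximum in (9) at $x_i$. It is attained because $T$ takes finitely many values. Choose $u_i=\pm1$ with $u_iw_i\cdot(\xi_i-c_j)\ge0$. Put $\xi_{i+1}=\xi_i+hu_iw_i$, and let $x_{i+1}$ be a sample within $d$ of $\xi_{i+1}$.

Then $x_{i+1}\in\mathcal B(x_i+hu_iw_i,2d)$, so
$$T(x_i)\le h+T(x_{i+1}),\qquad|\xi_{i+1}-c_j|^2\ge|\xi_i-c_j|^2+h^2.$$
The squared radius of $O_j$ is at most $h$, so the construction stops within $\lceil1/h\rceil$ steps. If it stops because $\xi_i$ has left $O_j$, then $\xi_i$ is within $h$ of $\partial O_j$. In either event, the last sample lies in $G^{h+d}$. Hence $T(x)\le2$.

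*Case 2: $h<d^{2/3}$.* Taking $u=0$ in (9) shows that $T(y)\le h+T(y')$ for all samples with $|y-y'|\le2d$. Let $I$ be a segment of length $2^{-j}$ from $c_j$ to $\partial O_j$.

The closed balls of radius $d$ about the samples in $I^d$ cover the connected set $I$. Thus a chain of these samples, with steps of length at most $2d$, joins $x$ to a sample in $G^d$. In a shortest such chain, nonconsecutive points are more than $2d$ apart. The balls of radius $d$ about every second point are therefore disjoint, and they lie in $I^{2d}$.

The volume of $I^{2d}$ is $O(d^{1/3}d^{N-1})$, so the chain has $O(d^{-2/3})$ steps, with constants depending only on $N$. Each step costs less than $d^{2/3}$, and hence $T(x)\le C_N$. ∎
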